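\documentclass[a4paper,10pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Constraint maximizations in alternating gradient descent]{Lower and upper bounds on the number of constraint maximizations in distributed alternating gradient descent}
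\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributed alternating gradient descent solves a convex semi-infinite program over a time-varying network at the rate $O(1/\sqrt K)$ and keeps its $k$-th estimates feasible up to $1/\sqrt k$. To do so, every node maximizes the constraint globally at every iteration. We ask how many of these maximizations are needed, in fixed dimension $n\ge2$ and under Slater's condition, when the inner loop is replaced by any routine that meets the same tolerance and leaves feasible points unchanged. If the local objectives may change with time, the worst-case number in $K$ iterations is $\Theta(K^{\gamma_n})$, where $\gamma_n=\max\{1/4,\,1-2^{2-n}\}$. The lower bound covers randomized routines with unlimited memory. The upper bound is attained by a deterministic routine that stores past certificates and retains the convergence rate. For fixed objectives the upper bound persists, and for $n\ge3$ we prove a lower bound with exponent $1-(3/4)^{\lfloor (n-1)/2\rfloor}$; the exact exponent in this case is left open. The same analysis shows that approximating the convex hull of a unit-length curve in $\R^n$ within $\eps$ takes $\Theta(\eps^{-(1-2^{1-n})})$ vertices in the worst case.
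\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a semi-infinite program (SIP), deciding whether a point is feasible is itself an optimization problem. The constraint has to be maximized over its index set, and since it need not be concave in the index, this is often the most expensive operation in an algorithm. Aravind, Chatterjee and Cherukuri~\cite{ACC} proposed a distributed method for convex SIPs in which each node averages with its neighbors, takes a subgradient step on its own objective, and then takes Polyak steps on the constraint until the violation is below a tolerance. After $K$ iterations the suboptimality and the violation are $O(1/\sqrt K)$, and each node has performed at least $K$ maximizations. Consecutive estimates are close to each other, however, so one may expect most of these maximizations to repeat what the node already knows. This article studies how many of them can be avoided.

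\subsection{Related works}
The relevant literature concerns feasibility steps in first-order methods and the approximation of convex bodies.

The method of~\cite{ACC} descends from the CoMirror algorithm~\cite{BBGT} and its semi-infinite version~\cite{WHZ}, which also examine the constraint at every iteration. For objectives that change with time, Hutchinson and Alizadeh~\cite{HA} maintain feasibility with one first-order constraint query per round, and Garber and Kretzu~\cite{GK} use $O(K)$ separation queries in total. Reusing stored oracle answers is the idea behind the lazy conditional gradient methods of Braun, Pokutta and Zink~\cite{BPZ}. The lower bounds that explain dimension-free rates, such as those in~\cite{NY} and the recent bounds for linear optimization oracles in~\cite{Agg}, let the dimension grow with the horizon. Here the dimension is fixed.

In fixed dimension one could replace the feasible set by a polytope once and for all. By the theorems of Dudley~\cite{Dud} and Bronshteyn and Ivanov~\cite{BI}, accuracy $\eps$ takes $O(\eps^{-(n-1)/2})$ facets or vertices. At $\eps=1/\sqrt K$ this is $K^{(n-1)/4}$, which saves nothing once $n\ge5$. Arya, da Fonseca and Mount~\cite{AFM} answer approximate membership queries with a cover by Macbeath regions, and we borrow this type of certificate; see also~\cite{AM}. Disjoint Macbeath regions have been counted according to their volume in~\cite{AAFM}, and approximation bounds in terms of surface area appear in~\cite{AFM2}. We need to count the regions that one curve of given length can visit. We are not aware of an earlier sharp bound for this quantity in dimension three or higher.

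\subsection{Contributions}
We keep the consensus step, the objective step, the stepsizes and the tolerances of~\cite{ACC}. The inner loop may be replaced by any routine that meets the tolerance, returns feasible points unchanged, and accesses the constraint through the maximization oracle. We call the result an \emph{alternating scheme}. Put
\begin{equation}\label{eq:gamma}
\gamma_n:=\max\{1/4,\;1-2^{2-n}\},\qquad\text{so that}\quad
(\gamma_2,\gamma_3,\gamma_4,\gamma_5,\dots)=\bigl(\tfrac14,\tfrac12,\tfrac34,\tfrac78,\dots\bigr).
\end{equation}
For fixed $n\ge2$, convex Lipschitz data satisfying Slater's condition, and the standard network assumptions, we prove the following.
\begin{enumerate}
\item There is an alternating scheme that retains the rates of~\cite{ACC} and performs $O(K^{\gamma_n})$ maximizations per node, whether the objectives are fixed or change with time (Theorem~\ref{thm:upper}). The exponent equals $(n-1)/4$ for $n\le4$. For every $n\ge5$ it is smaller than both $1$ and $(n-1)/4$.
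\item If the objectives may change with time, every alternating scheme needs $\Omega(K^{\gamma_n})$ maximizations in the worst case (Theorem~\ref{thm:varying}). The same bound holds for every method, alternating or not, that stays nearly feasible and follows a feasible reference to accuracy $O(1/\sqrt k)$ (Corollary~\ref{cor:track}).
\item With fixed objectives, as in~\cite{ACC}, and $n\ge3$, the variation of the network weights alone can force $\Omega(K^{1-(3/4)^{\lfloor(n-1)/2\rfloor}})$ maximizations on every alternating scheme (Theorem~\ref{thm:fixed}). Thus a power of $K$ can be saved in every dimension, but that power is exponentially small in $n$. We do not determine it exactly in this case.
\item The convex hull of a curve of length at most one in $\R^n$ can be approximated within $\eps$ by a polytope with $O(\eps^{-(1-2^{1-n})})$ vertices, and this is sharp (Corollary~\ref{cor:hull}). For $n\ge3$ this improves on both $\eps^{-(n-1)/2}$ and the bound $\eps^{-1}$ obtained by sampling the curve.
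\end{enumerate}
The lower bounds measure the cost of keeping all estimates nearly feasible. They do not apply to a method that only has to return an approximate optimizer, which cutting planes can do with $O(\log K)$ oracle calls in fixed dimension~\cite{NY}.

\subsection{Organization}
The model is set up in Section~\ref{sec:problem}. Section~\ref{sec:lazy} contains the algorithm and the upper bound, and Section~\ref{sec:examples} contains the examples that give the lower bounds.

\subsection{Notation}
We write $[m]:=\{1,\dots,m\}$ and $t_+:=\max\{t,0\}$. The coordinates of a vector $x$ are $x_{(j)}$, and the standard basis vectors are $\e_j$. The Euclidean norm is $\norm{\cdot}$, the closed ball with center $x$ and radius $r$ is $\B(x,r)$, and the projection onto $\X$ is $\Pi_\X$. The unit ball of the $\ell_1$-norm is $\Diamond$. A convex body is a compact convex set with nonempty interior. For a convex body $\Omega$ and $q\in\Omega$, the symmetric convex set
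\[
M_\Omega(q):=\{v\in\R^n: q+v\in\Omega,\ q-v\in\Omega\}
\]
is the Macbeath region at $q$, translated to the origin. We drop the subscript when the body is clear. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that, unless stated otherwise, depends only on the parameters $n,V,\omega,B,D,r,L,G,\sigma$ introduced below.

\section{Problem statement}\label{sec:problem}

There are $V$ nodes. At time $k\ge1$, node $i$ gives the weight $A^k_{ij}\ge0$ to the estimate of node $j$. The positive entries of $A^k$ are the edges of the communication graph at that time.

\begin{assumption}[The network]\label{as:graph}
Each $A^k$ is doubly stochastic. Its diagonal entries and its other nonzero entries are at least $\omega>0$. The union of any $B$ consecutive graphs is strongly connected.
\end{assumption}

Under this assumption there are $C_{\rm mix}>0$ and $\varrho\in(0,1)$, depending only on $V,\omega,B$, such that~\cite{NO,RNV}
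\begin{equation}\label{eq:mix}
\bigl|[A^tA^{t-1}\cdots A^s]_{ij}-1/V\bigr|\le C_{\rm mix}\,\varrho^{\,t-s}
\qquad\text{for all } t\ge s\ge1 \text{ and } i,j\in[V].
\end{equation}
The condition on the diagonal is not listed in~\cite{ACC}. We include it because cyclic permutation matrices violate~\eqref{eq:mix}, an estimate that is also used there.

At time $k$, node $i$ holds a function $F_i^k$, and the network faces the SIP
\begin{equation}\label{eq:sip}
\min_{x\in\X}\ F^k(x):=\sum_{i=1}^VF^k_i(x)\qquad\text{subject to}\quad f(x,u)\le0\ \text{ for all }u\in\U .
\end{equation}
The objectives are \emph{fixed} if they do not depend on $k$, and we then write $F_i$ and $F$. This is the case treated in~\cite{ACC}. Let $h(x):=\max_{u\in\U}f(x,u)$ and $\F:=\{x\in\X:h(x)\le0\}$.

\begin{assumption}[The data]\label{as:data}\leavevmode
\begin{enumerate}
\item[(A1)] $\X\subset\R^n$, $n\ge2$, is a known convex body of diameter $D$ containing a known ball $\B(o,r)$.
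\item[(A2)] Each $F_i^k$ is convex and $L$-Lipschitz on $\X$, and the subgradients supplied to the nodes have norm at most $L$.
\item[(A3)] $\U$ is compact, $f$ is continuous, and $f(\cdot,u)$ is convex and continuously differentiable, with $\norm{\nabla_xf}\le G$ for a known $G>0$.
\item[(A4)] There are $x^\circ\in\X$ and $\sigma>0$ with $h(x^\circ)\le-\sigma$.
\end{enumerate}
\end{assumption}

The constraint is accessed as in the algorithm of~\cite{ACC}. A \emph{call} at $w\in\X$ returns a maximizer $u^*$ of $f(w,\cdot)$, the value $h(w)$, and the gradient $\nabla_xf(w,u^*)$. It therefore provides the \emph{cut}
\[
\ell(x):=h(w)+\langle\nabla_xf(w,u^*),x-w\rangle,
\]
which satisfies $\ell\le h$ on $\X$. Both $\ell$ and $h$ are convex and $G$-Lipschitz. We count calls only.

\begin{definition}[Alternating scheme]\label{def:scheme}
Let $\alpha_k:=D/\sqrt k$, and let initial points $x_i^1\in\X$ be given. At iteration $k\in[K]$, node $i$ computes
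\begin{equation}\label{eq:outer}
y_i^k:=\sum_{j=1}^VA_{ij}^kx_j^k,\qquad
z_i^k:=\Pi_\X\bigl(y_i^k-\alpha_kg_i^k\bigr),\qquad g_i^k\in\partial F_i^k(y_i^k).
\end{equation}
A \emph{feasibility routine}, which may make calls and use all past information, then produces $x_i^{k+1}\in\X$ such that
\begin{enumerate}
\item[(R1)] $h(x_i^{k+1})\le1/\sqrt{k+1}$;
\item[(R2)] $x_i^{k+1}=z_i^k$ whenever $z_i^k\in\F$.
\end{enumerate}
A randomized routine must, on each instance, satisfy (R1) and (R2) at all nodes and iterations with probability at least $3/4$.
\end{definition}

The inner loop of~\cite{ACC} is designed to meet these two requirements, and the exact projection onto $\F$ meets them too. Our problem is to find the least number of calls that an alternating scheme must make in $K$ iterations.

\section{Lazy alternating gradient descent}\label{sec:lazy}

Algorithm~\ref{alg:lazy} stores cuts, which certify infeasibility, and cells, which certify approximate feasibility. It calls the oracle only when no stored certificate applies.

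\subsection{The algorithm}
Time is divided into \emph{epochs} $T\le k<2T$, where $T=1,2,4,\dots$. In epoch $T$ we use
\begin{gather*}
\eta:=\frac1{7\sqrt{2T}},\qquad\theta:=\min\Bigl\{\frac12,\frac\eta{GD}\Bigr\},\qquad\delta:=\theta r,\\
S(x):=x+\theta(o-x),\qquad\Omega:=\{x\in\X:h(x)\le6\eta\}.
\end{gather*}
Both $\eta$ and $\delta$ are of order $T^{-1/2}$. The map $S$ moves points away from the boundary of $\X$. By convexity of $\X$ and $r\le D$, every $x\in\X$ satisfies
\begin{equation}\label{eq:shrink}
\norm{S(x)-x}\le\eta/G,\qquad\B(S(x),\delta)\subset\{y\in\X:h(y)\le h(x)+2\eta\}.
\end{equation}

A \emph{frame} at $q\in\Omega$ is an invertible $n\times n$ matrix $W$ whose columns lie in $M_\Omega(q)$. Equivalently, $W$ is invertible and $W\Diamond\subset M_\Omega(q)$. Whether a given vector lies in $M_\Omega(q)$ can be decided with at most two calls. Let
\[
\mathbb T:=\{t\in n^{-1}\Z^n:2\le\norm{t}_\infty\le3\}.
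\]
The procedure $\textsc{Cell}(q,W)$ starts from a frame $W$ at $q$. As long as some $t\in\mathbb T$ has $Wt\in M_\Omega(q)$, it picks $j$ with $|t_{(j)}|\ge2$ and replaces the $j$-th column of $W$ by $Wt$. It then returns the \emph{cell} $q+\frac12W\Diamond$, with center $q$ and frame $W$. This exchange step is the one used for barycentric spanners in~\cite{AK}.

The initial frame at $q$ is
\begin{equation}\label{eq:init}
W_0:=\begin{cases}\delta I&\text{if }k=T,\\[2pt] \frac12\chi W'&\text{if }k>T,\end{cases}
\qquad\text{where}\quad\chi:=\frac{\delta}{\delta+\norm{q-S(x_i^k)}},
\end{equation}
and $W'$ is the frame of the cell with which the node ended the previous iteration.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Lazy alternating gradient descent at node $i$}\label{alg:lazy}
\For{$k=1,\dots,K$}{
 If $k$ is a power of two, set $T\gets k$ and discard all stored cells and cuts\;
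 Compute $z_i^k$ by~\eqref{eq:outer} and set $w\gets z_i^k$\;
 \While{$S(w)$ lies in no stored cell}{
  \eIf{some stored cut has $\ell(w)>\eta$}{
   $w\gets\Pi_\X\bigl(w-\ell(w)\nabla\ell/\norm{\nabla\ell}^2\bigr)$\;
  }{
   Call the oracle at $w$\;
   If $h(w)>4\eta$, store the returned cut\;
   If $h(w)\le4\eta$, store $\textsc{Cell}(q,W_0)$, with $q=S(w)$ and $W_0$ from~\eqref{eq:init}\;
  }
 }
 Set $x_i^{k+1}\gets w$\;
}
\Return $\bar x_i^K:=\sum_{k=\lfloor K/2\rfloor}^K\alpha_kx_i^{k+1}\Big/\sum_{k=\lfloor K/2\rfloor}^K\alpha_k$\;
\end{algorithm}

\subsubsection*{Informal description}
\begin{itemize}
\item The nodes exchange only their estimates. Certificates are never communicated.
\item A point whose image under $S$ lies in a stored cell is accepted without a call.
\item A point that violates a stored cut by more than $\eta$ is moved by a Polyak step on that cut, again without a call.
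\item In the remaining case the node pays for a new certificate. A new cell is enlarged until it contains a fixed multiple of the Macbeath region, so it is long in the directions in which the boundary is flat.
\end{itemize}

\begin{remark}[Other costs]\label{rem:cost}
The saving in calls is paid for with memory. A node stores $O(K^{\gamma_n})$ certificates, whereas in~\cite{ACC} it stores one estimate. Our constants also grow rapidly with $n$, through $|\mathbb T|\le(6n+1)^n$ for instance. The purpose of Algorithm~\ref{alg:lazy} is to identify the exponent of $K$.
\end{remark}

\subsection{Analysis of Algorithm~\ref{alg:lazy}}
Assumptions~\ref{as:graph} and~\ref{as:data} are in force throughout. We first bound the cost of one cell, then show that the estimates move slowly, and then count the certificates that a slowly moving point can require.

\begin{lemma}[Size and cost of a cell]\label{lem:cell}
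Let $\Omega$ be any convex body, and let $W_0$ be a frame at $q$ with $M(q)\subset RW_0\Diamond$. Then $\textsc{Cell}(q,W_0)$ stops after at most $|\mathbb T|(1+n\log_2R)$ membership tests. Its final frame satisfies
\begin{equation}\label{eq:round}
W\Diamond\subset M(q)\subset5nW\Diamond .
\end{equation}
\end{lemma}
\begin{proof}
Each exchange produces a frame and at least doubles $|\det W|$. Comparing volumes in $W\Diamond\subset RW_0\Diamond$ shows that there are at most $n\log_2R$ exchanges.

Suppose that the second inclusion in~\eqref{eq:round} fails. Then $M(q)$ contains a vector $Ws$ with $\norm{s}_\infty>5$, and after scaling, one with $\norm{s}_\infty=5$. Round $s/2$ to a nearest $t\in n^{-1}\Z^n$. Then $\norm{2t-s}_1\le1$, so $t\in\mathbb T$ and
\[
Wt=\tfrac12Ws+\tfrac12W(2t-s)\in M(q).
\]
Hence the procedure would not have stopped.
\end{proof}

\begin{lemma}[The initial frame]\label{lem:warm}
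Whenever Algorithm~\ref{alg:lazy} builds a cell at $q$, we have $\B(q,\delta)\subset\Omega$, and~\eqref{eq:init} is a frame at $q$. Lemma~\ref{lem:cell} applies with $R=\sqrt nD/\delta$ if $k=T$, and with $R=30n/\chi^2$ if $k>T$.
\end{lemma}
\begin{proof}
The inclusion follows from~\eqref{eq:shrink} and $h(w)\le4\eta$. Together with $M(q)\subset\B(0,D)$, it settles the case $k=T$.

For $a,b\in\Omega$ and $t\in[0,1]$, convexity gives
\begin{equation}\label{eq:M1}
tM(a)\subset M(ta+(1-t)b).
\end{equation}
If $\B(b,\rho)\subset\Omega$, we may extend the segment from $a$ to $b$ by $\rho$ beyond $b$. Then~\eqref{eq:M1} gives
\begin{equation}\label{eq:M2}
\frac{\rho}{\rho+\norm{a-b}}\,M(a)\subset M(b).
\end{equation}

Let $k>T$ and $p:=S(x_i^k)$. The point $p$ lies in the cell $q'+\frac12W'\Diamond$ that ended the previous iteration, so $p=q'+v/2$ with $v\in M(q')$. Since $p=\frac12q'+\frac12(q'+v)$ and $q'=\frac23p+\frac13(q'-v)$, \eqref{eq:M1} yields
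\[
\tfrac12M(q')\subset M(p)\subset\tfrac32M(q').
\]
In particular $\B(p,\delta/2)\subset\Omega$. Applying~\eqref{eq:M2} in both directions, we obtain $\chi M(p)\subset M(q)\subset(2/\chi)M(p)$. Combining these inclusions with~\eqref{eq:round} at $q'$ gives
\[
W_0\Diamond\subset\frac\chi2M(q')\subset M(q)\subset\frac3\chi M(q')\subset\frac{30n}{\chi^2}W_0\Diamond .\qedhere
\]
\end{proof}

The next lemma follows the line of argument of~\cite{ACC}, with stored cuts in place of fresh ones.

\begin{lemma}[Feasibility and slow motion]\label{lem:slow}
Algorithm~\ref{alg:lazy} is an alternating scheme, and it takes $\lesssim1$ Polyak steps per iteration. Every value of $w$ at node $i$ in iteration $k$ satisfies
\begin{gather}
\norm{w-c}\le\norm{z_i^k-c}\quad\text{for all }c\in\F,\label{eq:fejer}\\
h(w)\lesssim k^{-1/2},\qquad\norm{w-x_i^k}\lesssim k^{-1/2}.\label{eq:slow}
\end{gather}
Moreover, $\norm{x_i^k-x_j^k}\lesssim k^{-1/2}$ for all $i,j\in[V]$.
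\end{lemma}
\begin{proof}
Let $c\in\F$. A cut used in a Polyak step has $\ell(w)>\eta$ and $\ell(c)\le0$. Hence $\nabla\ell\ne0$, and the new point $w^+$ satisfies
\begin{equation}\label{eq:polyak}
\norm{w^+-c}^2\le\norm{w-c}^2-\ell(w)^2/\norm{\nabla\ell}^2\le\norm{w-c}^2-\eta^2/G^2 .
\end{equation}
This proves~\eqref{eq:fejer} and bounds the number of Polyak steps by $G^2\dist(z_i^k,\F)^2/\eta^2$. A new cut is followed by a Polyak step, and a new cell ends the loop, so the loop terminates. At termination $S(w)\in\Omega$, and therefore $h(w)\le7\eta\le1/\sqrt{k+1}$. This is (R1). Requirement (R2) is~\eqref{eq:fejer} with $c=z_i^k$.

If $x\in\X$ and $h(x)>0$, the point $x+\frac{h(x)}{h(x)+\sigma}(x^\circ-x)$ is feasible. Thus $\dist(x,\F)\le Dh(x)_+/\sigma$ on $\X$. For $k\ge2$, (R1) and convexity give $h(y_i^k)\le k^{-1/2}$. Since $\norm{z_i^k-y_i^k}\le L\alpha_k$, we obtain
\[
\dist(z_i^k,\F)\lesssim k^{-1/2},
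\]
and this is trivially true for $k=1$ as well. The bound on the number of Polyak steps follows. Taking for $c$ the projection of $z_i^k$ onto $\F$ in~\eqref{eq:fejer}, we get $h(w)\lesssim k^{-1/2}$ and $\norm{w-y_i^k}\lesssim k^{-1/2}$.

In particular, $x_i^{k+1}=\sum_jA^k_{ij}x_j^k+v_i^k$ with $\norm{v_i^k}\lesssim k^{-1/2}$. Unrolling this recursion, subtracting the expressions for two nodes and using~\eqref{eq:mix}, we find
\[
\norm{x_i^{k+1}-x_j^{k+1}}\lesssim\varrho^k+\sum_{s=1}^k\varrho^{\,k-s}s^{-1/2}\lesssim(k+1)^{-1/2}.
\]
This is the last assertion. It implies $\norm{y_i^k-x_i^k}\lesssim k^{-1/2}$, which completes the proof of~\eqref{eq:slow}.
\end{proof}

To count certificates we use a self-concordant barrier. It appears only in the proof and is never computed. For each $n$ there is $\nu=\nu(n)\ge1$ such that every convex body $\Omega\subset\R^n$ has a $\nu$-self-concordant barrier $\psi$ \cite[Theorem~2.5.1]{NN}. This is a convex $C^3$ function on the interior of $\Omega$ with positive definite Hessian $H_x$. The ellipsoids $E_x:=\{v:\langle H_xv,v\rangle\le1\}$ have the following properties \cite[Theorems~4.1.5, 4.1.6, 4.2.5 and Definition~4.2.2]{Nes}:
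\begin{enumerate}
\item[(B1)] $E_x\subset M(x)\subset3\nu E_x$;
\item[(B2)] if $y-x\in\frac12E_x$, then $\frac14H_x\preceq H_y\preceq4H_x$;
\item[(B3)] $|\langle\nabla\psi(x),v\rangle|\le\sqrt\nu$ for all $v\in E_x$.
\end{enumerate}
For the second inclusion in (B1), the cited theorem says that $x+v\in\Omega$ and $\langle\nabla\psi(x),v\rangle\ge0$ imply $v\in(\nu+2\sqrt\nu)E_x$. For $v\in M(x)$, it applies to $v$ or to $-v$.

\begin{proposition}[Macbeath regions along a curve]\label{prop:pack}
Let $n\ge2$, $\tau\in(0,1]$ and $\Lambda\ge\Delta\ge\delta>0$. Let $\Omega\subset\R^n$ be a convex body of diameter at most $\Delta$. Suppose that the points $q_1,\dots,q_Q$ lie on a curve of length at most $\Lambda$ and satisfy
\[
\B(q_i,\delta)\subset\Omega\quad\text{for all }i,\qquad q_j-q_i\notin\tau M(q_i)\quad\text{for all }i<j.
\]
Then, for every $m\in\{0,\dots,n-1\}$,
\begin{equation}\label{eq:pack}
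Q\le C(n,\tau)\,(\Lambda/\delta)^{1-2^{-m}}\,(\Delta/\delta)^{(n-1-m)2^{-m-1}}.
\end{equation}
\end{proposition}

Dudley's argument~\cite{Dud} compares boundary points with points pushed outward along the normals, to a distance comparable to the diameter. We push by several distances, one for each axis of the Macbeath region, and combine the resulting volume bounds.

\begin{proof}
In this proof constants depend only on $n$ and $\tau$. Put $d:=n-1$ and $\mu:=\tau/5$.

\emph{(i) Disjoint ellipsoids.} Suppose that $y$ belongs to both $q_i+\mu E_{q_i}$ and $q_j+\mu E_{q_j}$, with $i<j$. By (B2), $E_{q_j}\subset2E_y\subset4E_{q_i}$. Hence $q_j-q_i\in5\mu E_{q_i}\subset\tau M(q_i)$, a contradiction. The ellipsoids $q_i+\mu E_{q_i}$ are therefore pairwise disjoint.

For each of the given points $q$, round the semi-axes of $E_q$ down to integer powers of two, and write the results as
\[
tb_0\le tb_1\le\dots\le tb_d,\qquad b_0=1.
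\]
Call $(t,b_1,\dots,b_d)$ the \emph{type} of $q$. By (B1), $t\ge\delta/(6\nu)$ and $tb_d\le\Delta$. Put
\[
\Lambda_t:=\Lambda/t,\qquad\Delta_t:=\Delta/t,\qquad P_s:=b_0b_1\cdots b_s .
\]

\emph{(ii) Volume bounds for one type.} Fix a type, and let $N$ be the number of points of that type. Divide all lengths by $t$, which preserves (B1)--(B3). The semi-axes of $E_q$ now lie in the intervals $[b_j,2b_j)$. For $\rho\in[1,\Delta_t]$ define
\[
\Phi(y):=y+\rho\nabla\psi(y).
\]
This map is injective because $\psi$ is convex. For a point $q$ of the fixed type, let $Z_q$ be the ellipsoid centered at $q$ with the principal directions of $E_q$ and the semi-axes $\mu\min\{b_j,\rho\}$. Since $Z_q\subset q+\mu E_q$, the sets $\Phi(Z_q)$ are pairwise disjoint.

Let $y\in Z_q$. By (B2), $E_y\supset\frac12E_q\supset\B(0,\frac12)$, so (B3) gives $\norm{\nabla\psi(y)}\le2\sqrt\nu$. Thus
\begin{equation}\label{eq:near}
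\Phi(Z_q)\subset\B\bigl(q,(1+2\sqrt\nu)\rho\bigr).
\end{equation}
Also by (B2), the Jacobian determinant of $\Phi$ at $y$ is $\det(I+\rho H_y)\ge\det(I+\rho H_q/4)$. Therefore
\begin{equation}\label{eq:vol}
\vol\Phi(Z_q)\gtrsim\prod_{j=0}^d\min\{b_j,\rho\}\bigl(1+\rho/b_j^2\bigr).
\end{equation}
The $j$-th factor is at least $\max\{b_j,\rho/b_j\}$ if $b_j\le\rho$, and at least $\rho$ if $b_j\ge\rho$.

First take $\rho=b_{s+1}$, where $0\le s<d$. The product in~\eqref{eq:vol} is then at least $\rho^n/P_s$. Since $\rho\le\Lambda_t$, the curve can be covered by $\lesssim\Lambda_t/\rho$ balls of radius $\rho$. By~\eqref{eq:near}, the sets $\Phi(Z_q)$ have total volume $\lesssim\Lambda_t\rho^{n-1}$. Hence
\begin{equation}\label{eq:local}
N\lesssim\Lambda_tP_s/b_{s+1}=\Lambda_tP_s^2/P_{s+1}\qquad(0\le s<d).
\end{equation}
Next take $\rho=\Delta_t$. All the sets $\Phi(Z_q)$ now lie in one ball of radius $\lesssim\Delta_t$, and~\eqref{eq:vol} gives
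\begin{equation}\label{eq:global}
N\lesssim\prod_{j=1}^d\min\{b_j,\Delta_t/b_j\}\le P_mJ,\qquad\text{where}\quad J:=\prod_{j=m+1}^d\min\{b_j,\Delta_t/b_j\}.
\end{equation}

\emph{(iii) Summation over types.} Define numbers $Y_s$ and weights $\pi_s$ by
\[
Y_s:=\Lambda_tP_s^2/P_{s+1},\quad\pi_s:=2^{-s-1}\quad(0\le s<m),\qquad Y_m:=P_mJ,\quad\pi_m:=2^{-m}.
\]
By~\eqref{eq:local} and~\eqref{eq:global}, $N\lesssim\min_sY_s$. The weights sum to one, and $P_1,\dots,P_m$ cancel in the weighted geometric mean:
\[
Y:=\prod_{s=0}^mY_s^{\pi_s}=\Lambda_t^{1-2^{-m}}J^{2^{-m}}.
\]

Fix $t$ and $b_{m+1},\dots,b_d$, so that $Y$ is fixed, and put $\xi_s:=\log_2(Y_s/Y)$. Since $\sum_s\pi_s\xi_s=0$ and $\pi_s\ge2^{-m}$, we have $\min_s\xi_s\le-2^{-m}\max_s|\xi_s|$. Consequently
\[
N\lesssim Y\,2^{-2^{-m}\max_s|\xi_s|}.
\]
The vector $(\xi_0,\dots,\xi_{m-1})$ lies in a fixed translate of $\Z^m$, and it determines $b_1,\dots,b_m$ recursively. The sum of $N$ over $b_1,\dots,b_m$ is therefore $\lesssim Y$.

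We next sum over $b_{m+1},\dots,b_d$. As $b$ runs through the powers of two,
\[
\sum_b\min\{b,\Delta_t/b\}^{2^{-m}}\lesssim\Delta_t^{2^{-m-1}}.
\]
Thus the number of points with a given $t$ is
\[
\lesssim(\Lambda/t)^{1-2^{-m}}(\Delta/t)^{(d-m)2^{-m-1}}.
\]
The two exponents add up to at least $1/2$. Summing over the powers of two $t\ge\delta/(6\nu)$ proves~\eqref{eq:pack}.
\end{proof}

We can now state the guarantees of the algorithm.

\begin{theorem}[Guarantees of Algorithm~\ref{alg:lazy}]\label{thm:upper}
Let Assumptions~\ref{as:graph} and~\ref{as:data} hold, and let $K\ge2$. Algorithm~\ref{alg:lazy} is a deterministic alternating scheme. There is a constant $C$, depending only on $n,V,\omega,B,D,r,L,G,\sigma$, such that the following hold at every node $i$.
\begin{enumerate}
\item[(a)] The node makes at most $CK^{\gamma_n}$ calls in $K$ iterations.
\item[(b)] For all $1\le s\le t\le K$ and $c\in\F$, we have $\sum_{k=s}^t\bigl(F^k(x_i^k)-F^k(c)\bigr)\le C\sqrt K$.
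\item[(c)] If the objectives are fixed, then $F(\bar x_i^K)-\min_\F F\le C/\sqrt K$ and $h(\bar x_i^K)\le\sqrt{2/K}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix an epoch $T$. By Lemma~\ref{lem:slow}, $w$ takes $\lesssim T$ values during the epoch, and consecutive values are at distance $\lesssim T^{-1/2}$. All the points $S(w)$ thus lie on a curve of length at most $\Lambda$, where $D\le\Lambda\lesssim\sqrt T$. With $\Delta=D$ we have $\Lambda/\delta\lesssim T$ and $\Delta/\delta\lesssim\sqrt T$. Choose $m=0$ if $n=2$, and $m=n-3$ if $n\ge3$. The right-hand side of~\eqref{eq:pack} is then $\lesssim T^{1/4}$ in the first case, and $\lesssim T^{1-2^{-m}+2^{-m-1}}=T^{1-2^{2-n}}$ in the second, provided that $\tau\gtrsim1$. It remains to check the hypotheses of Proposition~\ref{prop:pack} for the two kinds of certificates.

Let $q_1,q_2,\dots$ be the centers of the cells, in order of creation. Each has $\B(q_j,\delta)\subset\Omega$. By~\eqref{eq:round}, the cell of $q_j$ contains $q_j+\frac1{10n}M(q_j)$, and later centers lie outside it. The proposition applies with $\tau=1/(10n)$, so there are $\lesssim T^{\gamma_n}$ cells.

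Let $\ell_1,\ell_2,\dots$ be the stored cuts, obtained at $w_1,w_2,\dots$, and now put $q_j:=S(w_j)$. By~\eqref{eq:slow} there is a constant $C_1\ge1$ with $h(w_j)+2\eta\le C_1\eta$ for all $j$. By~\eqref{eq:shrink}, the body $\Omega':=\{x\in\X:h(x)\le C_1\eta\}$ contains every ball $\B(q_j,\delta)$. For $j<l$ we have $\ell_j(w_j)>4\eta$ and $\ell_j(w_l)\le\eta$, so
\[
\ell_j(q_j)>3\eta,\qquad\ell_j(q_l)\le2\eta .
\]
Since $\ell_j\le C_1\eta$ on $\Omega'$ and $\ell_j(q_j)>0$, every $v\in M_{\Omega'}(q_j)$ satisfies $|\langle\nabla\ell_j,v\rangle|\le C_1\eta$. It follows that $q_l-q_j\notin C_1^{-1}M_{\Omega'}(q_j)$. The proposition applies to $\Omega'$ with $\tau=1/C_1$, so there are $\lesssim T^{\gamma_n}$ cuts.

A cut costs one call. By~\eqref{eq:slow} we have $\chi\gtrsim1$. Lemmas~\ref{lem:cell} and~\ref{lem:warm} then show that a cell costs $\lesssim1$ calls, except for the first cell of the epoch, which costs $\lesssim\log(2T)$. Summing over $T=1,2,4,\dots\le K$ proves (a).

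(b) Put $\Xi_k:=\sum_j\norm{x_j^k-c}^2\le VD^2$. By~\eqref{eq:fejer} and the subgradient inequality,
\[
\norm{x_j^{k+1}-c}^2\le\norm{y_j^k-c}^2-2\alpha_k\bigl(F_j^k(y_j^k)-F_j^k(c)\bigr)+\alpha_k^2L^2 .
\]
Double stochasticity gives $\sum_j\norm{y_j^k-c}^2\le\Xi_k$. By Lemma~\ref{lem:slow}, each $y_j^k$ is at distance $\lesssim\alpha_k$ from $x_i^k$ and from $x_i^{k+1}$. Hence, for a constant $C_2$ and for both $x=x_i^k$ and $x=x_i^{k+1}$,
\begin{equation}\label{eq:descent}
2\alpha_k\bigl(F^k(x)-F^k(c)\bigr)\le\Xi_k-\Xi_{k+1}+C_2\alpha_k^2 .
\end{equation}
Divide by $2\alpha_k$ and sum over $s\le k\le t$. Since $\alpha_k$ decreases, the right-hand sides add up to at most $VD^2/(2\alpha_t)+\frac12C_2\sum_{k\le t}\alpha_k\lesssim\sqrt K$.

(c) Sum~\eqref{eq:descent} over $\lfloor K/2\rfloor\le k\le K$, with $x=x_i^{k+1}$ and $c$ an optimizer. On this range $\sum\alpha_k^2\lesssim1$ and $\sum\alpha_k\gtrsim\sqrt K$, so convexity of $F$ gives the first bound. The second follows from (R1) and convexity of $h$.
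\end{proof}

\section{Worst-case examples}\label{sec:examples}

We now prove the lower bounds. As is usual for worst-case bounds, the instances depend on $K$, while the constants in Assumptions~\ref{as:graph} and~\ref{as:data} do not. The feasibility routines may know the objectives and the network in advance, and the nodes may share all oracle replies instantly. We count the calls of all nodes together.

\subsection{A family of constraints}
Let $d<n$ and $m_1,\dots,m_d$ be positive integers, let $\lambda>0$, and let $\zeta$ be an affine function on $\R^n$. Put $\U:=\prod_{j=1}^d[0,m_j]$ and $\A:=\U\cap\Z^d$. For $a\in\A$ define
\begin{equation}\label{eq:family}
\begin{aligned}
f(x,u)&:=\sum_{j=1}^d\frac{2u_{(j)}x_{(j)}}{m_j}-\lambda\norm{u}^2-\zeta(x),\\
f_a(x,u)&:=f(x,u)+\lambda\Bigl(\frac1{16}-\norm{u-a}^2\Bigr)_+ .
\end{aligned}
\end{equation}
These constraints are affine in $x$. Below, $h$ and $\F$ refer to $f$. By strong concavity, $f(x,\cdot)$ has a unique maximizer $u^*(x)$ on $\U$, and
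\begin{equation}\label{eq:concave}
f(x,u)\le h(x)-\lambda\norm{u-u^*(x)}^2\qquad\text{for all }u\in\U .
\end{equation}

\begin{lemma}[One call for each lattice point]\label{lem:count}
Consider a randomized method that accesses the constraint only through calls and outputs a list of points. Suppose that
\begin{enumerate}
\item[(i)] when run on $f$, with probability at least $3/4$ the list contains, for every $a\in\A$, a point $x$ with $f(x,a)\ge-\lambda/32$;
\item[(ii)] for every $a\in\A$, when run on $f_a$, with probability at least $3/4$ all listed points satisfy $f_a(x,a)<\lambda/32$.
\end{enumerate}
Then its expected number of calls on $f$ is at least $|\A|/2$.
\end{lemma}
\begin{proof}
Say that a call at $x$ \emph{inspects} $a$ if $\norm{u^*(x)-a}<1/2$. A call inspects at most one point of $\A$. If it does not inspect $a$, then every $u$ with $\norm{u-a}<1/4$ has $\norm{u-u^*(x)}>1/4$, and hence $f_a(x,u)<h(x)$ by~\eqref{eq:concave}. The replies for $f$ and for $f_a$ are then identical.

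Run the method on $f$ and on $f_a$ with the same random seed. With probability at least $1/2$, the events in (i) and (ii) both occur. The two lists then differ, because $f_a(x,a)=f(x,a)+\lambda/16$. So the run on $f$ inspects $a$ with probability at least $1/2$. Summing over $a$ proves the claim.
\end{proof}

We shall traverse $\A$ in snake order, starting at $0$, with the first coordinate varying fastest. Consecutive points differ by one in a single coordinate. If that coordinate is $j$, we speak of a \emph{$j$-move}. The number of $j$-moves is
\begin{equation}\label{eq:moves}
m_j\prod_{l>j}(m_l+1)\le2^d\prod_{l\ge j}m_l .
\end{equation}

In the next two subsections we take
\[
\X=[-1,1]^n,\qquad x_i^1=0,\qquad\eps:=1/\sqrt K,\qquad\lambda:=\lambda_0\eps,\qquad\lambda_0:=100 .
\]
For both choices of $\zeta$ made there, and for large $K$, all the constraints~\eqref{eq:family} satisfy (A3) and (A4) with $G=2\sqrt n$, $x^\circ=\e_{d+1}$ and $\sigma=1/2$.

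The \emph{free trajectory} is the sequence generated by~\eqref{eq:outer} with $x_i^{k+1}=z_i^k$. We will arrange that it has the following property.
\begin{enumerate}
\item[(P)] All the points $z_i^k$ lie in $\F$, and for each $a\in\A$ there are $i$ and $k\in[K/4,K]$ with $f(z_i^k,a)\ge-2\eps$.
\end{enumerate}
Property (P) forces every alternating scheme to make at least $|\A|/2$ expected calls on $f$. To see this, list the estimates $x_i^{k+1}$ with $K/4\le k\le K$, and note that $2\eps<\lambda/32$. By (R2) and induction on $k$, a successful run on $f$ follows the free trajectory, which gives hypothesis (i) of Lemma~\ref{lem:count}. Requirement (R1) for $f_a$ gives hypothesis (ii).

\subsection{Objectives that change with time}

\begin{theorem}[The exponent $\gamma_n$ is optimal]\label{thm:varying}
For each $n\ge2$ there are $c_n>0$ and $K_n$ with the following property. For every $K\ge K_n$ and every network satisfying Assumption~\ref{as:graph}, there is an instance of~\eqref{eq:sip} on which every alternating scheme makes at least $c_nK^{\gamma_n}$ expected calls. The instance has $\X=[-1,1]^n$, $G=2\sqrt n$, $\sigma=1/2$, and linear objectives that change with time, with $L=1$.
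\end{theorem}
\begin{proof}
Take $d=n-1$ and $\zeta(x)=x_{(n)}$. For $a\in\A$ put
\begin{equation}\label{eq:points}
p(a):=\lambda\bigl(m_1a_{(1)},\dots,m_da_{(d)},\norm{a}^2\bigr).
\end{equation}
Then $f(p(a),u)=-\lambda\norm{u-a}^2$. By convexity, $h\le0$ on the polygonal curve that joins the points $p(a)$ in snake order. The edge of a $j$-move has length at most $3\lambda m_j$. We cut it into $3\lambda_0m_j$ equal pieces, each of length at most $\eps$.

Choose
\[
\beta_j:=\min\{1/4,\,2^{\,j+1-n}\},\qquad m_j:=\lceil cK^{\beta_j}\rceil ,
\]
where $c\in(0,1/2]$ will be small, and let $K$ be so large that $m_j\le2cK^{\beta_j}$. For $j\le n-3$, a geometric sum gives $\sum_{l\ge j}\beta_l=1-\beta_j$. For $j\ge n-2$ we have $\beta_j+\sum_{l\ge j}\beta_l\le3/4$. It follows that
\[
\sum_{j=1}^d\beta_j=\gamma_n,\qquad m_j\prod_{l\ge j}m_l\le4c^2K\quad\text{for all }j .
\]
By~\eqref{eq:moves}, the curve has at most $12\lambda_0d\,2^dc^2K$ pieces. Its coordinates lie between $0$ and $\lambda\sum_jm_j^2\le4\lambda_0dc^2$. Fix $c$, depending only on $n$ and $\lambda_0$, so that there are at most $K/2$ pieces and the curve lies in $\X$.

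Let the sequence $p^1,\dots,p^{K+1}$ stay at $0$ up to time $\lceil K/4\rceil+1$, then advance by one piece per iteration, and then stay at the end of the curve. Give every node the objective
\[
F_i^k(x):=\langle p^k-p^{k+1},x\rangle/\alpha_k .
\]
It is $1$-Lipschitz because $\eps\le\alpha_k$. The free trajectory is $z_i^k=p^{k+1}$, which has property (P). Finally, $|\A|\ge c^dK^{\gamma_n}$.
\end{proof}

\subsection{Fixed objectives}
With fixed objectives we let the network do the steering. Two nodes maintain a disagreement along the last coordinate, and the weights pass this disagreement to a chosen pair of other nodes, whose objectives then become active. The resulting motion is slower than in the previous example, which accounts for the smaller exponent.

\begin{theorem}[Lower bound for fixed objectives]\label{thm:fixed}
For each $n\ge3$ there are $c_n>0$ and $K_n$ with the following property. For every $K\ge K_n$ there is an instance of~\eqref{eq:sip} with fixed objectives on which every alternating scheme makes at least
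\[
c_nK^{\,1-(3/4)^{\lfloor(n-1)/2\rfloor}}
\]
expected calls. The instance has $\X=[-1,1]^n$, $G=2\sqrt n$, $\sigma=1/2$ and $L=2$. Its network has $V\le4n$ nodes, and every entry of every $A^k$ is at least $1/(2V)$.
\end{theorem}
\begin{proof}
In this proof constants depend only on $n$.

\emph{(i) The constraint.} Take $d=\lfloor(n-1)/2\rfloor$ and $\zeta(x)=\eps+\sum_{j=1}^dx_{(d+j)}$. Choose
\[
\beta_j:=\tfrac14(3/4)^{d-j},\qquad m_j:=\lceil cK^{\beta_j}\rceil\le2cK^{\beta_j},
\]
with $c$ small and $K$ large. We may assume that $2\lambda m_j^2\le1$ for all $j$. The exponents satisfy
\begin{equation}\label{eq:beta}
3\beta_j+\sum_{l\ge j}\beta_l=1\quad\text{for all }j,\qquad\sum_{j=1}^d\beta_j=1-(3/4)^d .
\end{equation}
For $a\in\A$, let $p(a)$ now have the coordinate $\lambda m_ja_{(j)}$ in position $j$ and $\lambda a_{(j)}^2$ in position $d+j$, for $j\in[d]$, and zeros elsewhere. Then $f(p(a),u)=-\lambda\norm{u-a}^2-\eps$. Thus $h\le-\eps$ on the polygonal curve that joins these points in snake order.

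\emph{(ii) The objectives and the weights.} There are $V=8d+2$ nodes. Two are labeled $+$ and $-$. The others are labeled $(l,s,+)$ and $(l,s,-)$, where $l\in[2d]$ and $s\in\{-1,1\}$. Write $m_{d+j}:=m_j$ for $j\in[d]$, and put
\[
\kappa:=\eps/V,\qquad\vartheta_l:=1/(400DVm_l^2).
\]
The objectives are the convex $2$-Lipschitz functions
\[
F_\pm(x):=\mp x_{(n)},\qquad F_{(l,s,\pm)}(x):=\bigl(\pm x_{(n)}-\kappa-s\vartheta_lx_{(l)}\bigr)_+ .
\]
Each $A^k$ is either the \emph{idle} matrix $V^{-1}\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the all-ones vector, or one of the matrices
\[
A(l,s):=\frac1V\mathbf 1\mathbf 1^\top+\frac1{2V}\bigl(\e_{(l,s,+)}-\e_{(l,s,-)}\bigr)(\e_+-\e_-)^\top ,
\]
in which the basis vectors of $\R^V$ are indexed by the nodes. These matrices are doubly stochastic, with entries at least $1/(2V)$. We use the idle matrix for $k\le\lceil K/4\rceil$, and we take $K$ so large that $\alpha_k\le1$ for $k\ge K/4$.

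\emph{(iii) One iteration of the free trajectory.} Let $\hat x^k$ be the mean of the estimates $x_i^k$. Suppose that
\begin{equation}\label{eq:inv}
\hat x^k_{(n)}=0,\qquad|\hat x^k_{(l)}|\le\tfrac32\lambda m_l^2\quad\text{for all }l\in[2d].
\end{equation}
Then $\vartheta_l|\hat x^k_{(l)}|\le\kappa/2$, so every $F_{(l,s,\pm)}$ vanishes near $\hat x^k$. A node $(l,s,\pm)$ with $y^k_{(l,s,\pm)}=\hat x^k$ therefore stays at $\hat x^k$. Under all of our matrices, the nodes $\pm$ have $y_\pm^k=\hat x^k$, and so
\[
z_\pm^k=\hat x^k\pm\min\{\alpha_k,1\}\,\e_n .
\]
In particular, an idle iteration leaves the mean unchanged.

Now let $A^k=A(l,s)$, with $\lceil K/4\rceil<k\le K$, and suppose that~\eqref{eq:inv} also held at time $k-1$. Then $x_+^k-x_-^k=2\alpha_{k-1}\e_n$, so
\[
y^k_{(l,s,\pm)}=\hat x^k\pm(\alpha_{k-1}/V)\,\e_n ,
\]
while all other nodes have $y_i^k=\hat x^k$. Since $\alpha_{k-1}/V\ge D\kappa\ge2\kappa$, the objectives of these two nodes are positive at these points, with gradients $\pm\e_n-s\vartheta_l\e_l$. Hence
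\[
z^k_{(l,s,\pm)}=\hat x^k\pm(\alpha_{k-1}/V-\alpha_k)\,\e_n+s\alpha_k\vartheta_l\,\e_l .
\]
Here $\alpha_k\in[D\eps,2D\eps]$, so $\kappa/(400m_l^2)\le\alpha_k\vartheta_l\le\kappa/200$, and the projection onto $\X$ is inactive. The new mean is
\[
\hat x^{k+1}=\hat x^k+(2/V)\,s\alpha_k\vartheta_l\,\e_l .
\]
Thus the choice of $A^k$ moves any coordinate $l\in[2d]$ of the mean, in either direction, by an amount between $\kappa/(200Vm_l^2)$ and $\kappa/200$. The other coordinates do not change.

\emph{(iv) Steering along the curve.} The edge of a $j$-move changes only the coordinates $j$ and $d+j$, each by at most $2\lambda m_j=200Vm_j\kappa$. Cut it into $200Vm_j$ equal pieces, and take the endpoints of the pieces as successive targets. Consecutive targets differ by at most $\kappa$ in each coordinate. Given a new target, move the coordinate $j$ of the mean toward it until the difference is at most $\kappa/4$. Then do the same for the coordinate $d+j$, and pass to the next target. After the last target use the idle matrix.

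By induction, every coordinate $l\in[2d]$ of the mean stays within $5\kappa/4$ of that of the current target, which lies in $[0,\lambda m_l^2]$. So~\eqref{eq:inv} holds at all times. A target takes $\lesssim m_j^2$ iterations, and a $j$-move takes $\lesssim m_j^3$. By~\eqref{eq:moves} and~\eqref{eq:beta}, the whole curve takes
\[
\lesssim\sum_{j=1}^dm_j^3\prod_{l=j}^dm_l\lesssim c^4K
\]
iterations. This is at most $K/2$ if $c$ is small enough.

Each $z_i^k$ differs from the current target by at most $2\kappa$ in each of the first $2d$ coordinates, and $f$ does not depend on the others. Such a difference changes $f$ by at most $6d\kappa<\eps$. Hence every $z_i^k$ is feasible. When the mean has just reached the target $p(a)$, the next point $z_+^k$ satisfies $f(z_+^k,a)\ge-2\eps$ for the same reason. For $a=0$ this holds at $k=\lceil K/4\rceil$. Thus (P) holds, and $|\A|\ge c^dK^{1-(3/4)^d}$ by~\eqref{eq:beta}.
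\end{proof}

\subsection{Tracking and convex hulls of curves}
We end with two consequences that do not refer to the update~\eqref{eq:outer}. In the first, (R2) is replaced by a requirement on performance.

Let $\X=[-1,1]^n$, and let a reference $p^1,\dots,p^{K+1}\in\X$ with $\norm{p^{k+1}-p^k}\le\alpha_k/2$ be given. A method \emph{tracks with constant $C_0$} if, on every instance and with probability at least $3/4$, its outputs $x^2,\dots,x^{K+1}\in\X$ have two properties. First, $x^k$ violates the constraint by at most $C_0/\sqrt k$ for all $k$. Second, if the whole reference is feasible, then $\norm{x^k-p^k}\le C_0/\sqrt k$ for all $k$.

\begin{corollary}[Tracking under a semi-infinite constraint]\label{cor:track}
Fix $n\ge2$ and $C_0\ge3D$. Consider the constraints that satisfy (A3) and (A4) with $G=2\sqrt n$ and $\sigma=1/2$. Among all methods that track with constant $C_0$, the least worst-case expected number of calls is $\Theta(K^{\gamma_n})$ as $K\to\infty$.
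\end{corollary}
\begin{proof}
For the upper bound, run Algorithm~\ref{alg:lazy} with one node and $F^k(x)=\norm{x-p^k}$. The first property is (R1). If the reference is feasible, then~\eqref{eq:fejer} with $c=p^k$ shows that $d_k:=\norm{x^k-p^k}$ satisfies
\[
d_{k+1}\le\max\{d_k-\alpha_k,\alpha_k\}+\alpha_k/2 .
\]
The bound $d_k\le3\alpha_k$ is trivial for $k\le9$. It then persists, since $\frac52\alpha_k\le3\alpha_{k+1}$ for $k\ge9$.

For the lower bound, take the reference constructed in the proof of Theorem~\ref{thm:varying}, with an integer $\lambda_0>128\sqrt nC_0$ in place of $100$. Its steps have length at most $\eps\le\alpha_k/2$. For $k\ge K/4$ we have $GC_0/\sqrt k<\lambda/32$. The list of the outputs $x^k$ with $k\ge K/4$ therefore satisfies both hypotheses of Lemma~\ref{lem:count}.
\end{proof}

\begin{corollary}[Convex hull of a curve]\label{cor:hull}
For each $n\ge2$ there are $C_n,c_n>0$ such that the following holds for all $\eps\in(0,1)$. For every curve $\Gamma\subset\R^n$ of length at most one, there is a polytope $P$ with at most $C_n\eps^{-(1-2^{1-n})}$ vertices such that
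\[
\conv\Gamma\subset P\subset\conv\Gamma+\B(0,\eps).
\]
For some curve of length at most one, every such polytope has at least $c_n\eps^{-(1-2^{1-n})}$ vertices.
\end{corollary}
\begin{proof}
Let $\Omega:=\conv\Gamma+\B(0,\eps)$. As long as some $q\in\Gamma$ is not covered by the cells built so far, add $\textsc{Cell}(q,\eps I)$. By Lemma~\ref{lem:cell}, Proposition~\ref{prop:pack} applies to the centers with $\tau=1/(10n)$, $\Lambda=\Delta=3$, $\delta=\eps$ and $m=n-1$. So the process stops with $O(\eps^{-(1-2^{1-n})})$ cells. Each has $2n$ vertices, and we let $P$ be their convex hull.

For the lower bound we may assume that $\eps$ is small. Use~\eqref{eq:family} on all of $\R^n$, with $d=n-1$, $\zeta(x)=x_{(n)}$, $\lambda=16\sqrt n\,\eps$ and $m_j=N^{2^{j-1}}$ for a positive integer $N$. Let $\Gamma$ join the points~\eqref{eq:points} in snake order. Since $m_j\prod_{l\ge j}m_l=N^{2^d}$ for every $j$, its length is at most $3\lambda d\,2^dN^{2^d}$. Let $N$ be the largest integer for which this is at most one. Then $|\A|\ge N^{2^d-1}\ge c_n\eps^{-(1-2^{-d})}$.

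Let $P$ be a polytope as in the statement. For each $a\in\A$, the affine function $f(\cdot,a)$ vanishes at $p(a)\in P$, so it is nonnegative at some vertex $x$ of $P$. Moreover $h(x)\le2\sqrt n\,\eps=\lambda/8$. By~\eqref{eq:concave}, $\norm{u^*(x)-a}<1/2$. Distinct points of $\A$ therefore give distinct vertices.
\end{proof}

\section{Conclusion}

In fixed dimension, distributed alternating gradient descent can keep its convergence rate and its feasibility tolerance while maximizing the constraint in a vanishing fraction of the iterations. Among schemes that leave feasible steps unchanged, the optimal worst-case count is $\Theta(K^{\gamma_n})$ when the objectives may change with time. For fixed objectives and $n\ge3$, the exponent lies between $1-(3/4)^{\lfloor(n-1)/2\rfloor}$ and $1-2^{2-n}$. Its exact value remains open, as does the amount of memory needed to attain the optimal count.

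\end{document}
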